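# Exact cost optimal segregated targeting in almost linear time when resources are purer than the internal sources

Claude

*Autonomous unpublished manuscript*

**Abstract** In segregated targeting, several zones of demands share a pool of internal sources, and each zone buys its own external resource. The cost optimal problem with one quality index is studied under the assumption that every resource is strictly purer than every internal source. The known rule, which ranks the zones by prioritised costs at the last pinch, is shown to exceed the minimum cost by an unbounded factor. It is replaced by an exact rule. After a change of variables, each pinch carries its own price, and demands are served singly or in tied pairs according to a local prioritised cost. For $N$ sources and demands in total, an optimal network is found deterministically in $N\cdot2^{O(\sqrt{\log N\log\log N})}=N^{1+o(1)}$ arithmetic operations, whatever the number of zones and pinch points.

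**Keywords** Pinch analysis · Segregated targeting · Local prioritised cost · Multiple pinch points · Parametric search

## List of symbols

| Symbol | Meaning |
|---|---|
| $n,\ m,\ N$ | Number of sources, number of demands, $n+m$ |
| $F_i,\ q_i$ | Flow and quality of source $i$ |
| $D_j,\ d_j$ | Flow and quality limit of demand $j$ |
| $r_j,\ c_j$ | Quality and unit cost of the resource available to demand $j$ |
| $f_{ij},\ x_j$ | Flow to demand $j$ from source $i$, and from all sources |
| $S,\ V$ | Load functions of the initial and of a remaining supply |
| $p,\ v$ | Pinch quality and its price |
| $\ell,\ \lambda$ | Price line and the negative of its slope |
| $(y)_+$ | $\max(y,0)$ |

## Introduction

Water and energy systems often consist of sectors that share recyclable streams but draw on different clean resources. Lee et al. (2009) described such problems in carbon-constrained energy planning. Bandyopadhyay et al. (2010) proved that the total resource flow is minimised by targeting the zones one at a time, in order of resource quality.

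Chandrayan and Bandyopadhyay (2014) turned to the total cost, using the prioritised cost of Shenoy and Bandyopadhyay (2007). Their Theorem 1 asserts that the minimum is reached by targeting the zones in decreasing order of $c/(p_{\rm last}-r)$. Here $c$ and $r$ are the cost and quality of the resource, and $p_{\rm last}$ is the pinch of the last zone. Since this pinch is unknown beforehand, their algorithm iterates. It can cycle, and one such case is resolved separately in their third example. Example 1 below shows a further difficulty: even when the iteration stops, its cost may be an arbitrarily large multiple of the minimum.

Later work enlarged the model to dedicated sources (Jain and Bandyopadhyay 2017, 2018), common resources (Jain and Bandyopadhyay 2021), and fixed and transport costs (Aviso et al. 2019). The basic model can also be solved as a linear programme. Strongly polynomial algorithms for all linear programmes have recently been reported, with exponent 50 in Li et al. (2026). However, this programme has $nm$ flow variables, so any method that writes it out needs at least $nm$ operations. No exact method with a subquadratic operation count appears to be known for an unrestricted number of zones.

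In this paper, two results are proved for the basic model with resources strictly purer than the sources. Theorem 1 gives an exact sequencing rule for any number of pinch points. Theorem 2 shows that an optimal network can be computed in $N^{1+o(1)}$ operations. The exponent cannot be lowered, since the data must be read.

Several known ideas are used. Serving a demand from adjacent sources is the nearest neighbour principle of Prakash and Shenoy (2005). Lemma 1 is a finite form of the theory of shadow measures (Beiglböck and Juillet 2016; Beiglböck et al. 2022), and is proved here for completeness. Running a procedure with an unknown parameter follows Megiddo (1979); see Har-Peled (2025) for related searches in implicit trees. The new elements are the local prioritised cost, the tree of targeting sequences, and the integer labels that allow this tree to be searched recursively.

## Problem statement and mathematical formulation

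The following data are given.

- There are $n$ sources, with flows $F_i>0$ and qualities $q_1<\dots<q_n$. A smaller index value means a purer stream. Sources of equal quality are merged, and unused flow goes to waste.
- There are $m$ demands, with flows $D_j>0$ and quality limits $d_j$.
- The zone of demand $j$ has an unlimited resource of quality $r_j$ and unit cost $c_j\ge0$. The zones play no other role.

It is assumed throughout that

$$r_j<q_1\quad\text{for all }j.\tag{A}$$

This holds in all three examples of Chandrayan and Bandyopadhyay (2014). If some $d_j<r_j$, the problem is infeasible. A demand with $d_j=r_j$ can use only its resource and is removed. Hence $b_j=D_j(d_j-r_j)$ may be taken to be positive.

Demand $j$ buys $D_j-x_j$ units of resource. The constraints on the flows $f_{ij}\ge0$ and the cost to be minimised are

$$\sum_j f_{ij}\le F_i,\qquad x_j=\sum_i f_{ij}\le D_j,\qquad \sum_i f_{ij}(q_i-r_j)\le b_j,\tag{1}$$

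$$C=\sum_j c_j(D_j-x_j).\tag{2}$$

The number $x_j$ is called the *amount* of demand $j$.

A problem is *normal* if $q_n>d_j$ for all $j$ and $F_n>\sum_jD_j$. Any problem can be made normal as follows. Add a constant to all qualities so that they are positive. Then replace each quality $y$ by $-1/y$, and replace $F_i$, $D_j$, $c_j$ by $F_iq_i$, $D_jd_j$, $c_j/r_j$. Finally, add a source of quality $0$ and flow $1+\sum_jD_jd_j$. The new problem is normal and satisfies (A).

To relate the two problems, write the original constraints of demand $j$ with a resource flow $R_j\ge 0$ and a slack $s_j\ge0$:

$$\sum_i f_{ij}+R_j=D_j,\qquad \sum_i f_{ij}q_i+R_jr_j+s_j=D_jd_j.$$

Take $f_{ij}q_i$, $R_jr_j$ and $s_j$ as the new flows from source $i$, the resource and the added source. The second equation becomes the flow balance, and the first becomes the quality constraint with equality. The cost is unchanged. Thus the original allocations correspond exactly to those new allocations that meet every quality limit with equality. The optimum constructed below is of this kind, so it suffices to treat normal problems.

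## Mathematical analysis and targeting algorithm

### Supplies and windows

A *supply* is a finite list of sources with positive flows. Lay it along a flow axis starting at $0$, purest source first, and let $q(z)$ be the right-continuous quality at position $z$. The supply is identified with its convex load function

$$V(p)=\int(p-q(z))_+\,dz .$$

The initial supply is $S$. The *front* of $V$ is $q(0)$, which is the largest zero of $V$. A *window* is an interval of the flow axis, and $V^z$ is the supply left after removing the window $[0,z]$. By normality, every supply met below holds more flow of quality $q_n$ than all unserved demands need.

For an amount $x_j$, put

$$h_j(p)=x_j(p-r_j)-b_j .$$

For $x\ge0$ below the total flow, $V(p)\ge\int_0^x(p-q(z))\,dz$, with equality at $p=q(x)$. Therefore

$$\min_p\{V(p)-xp\}=-\int_0^xq(z)\,dz,\tag{3}$$

and in particular

$$h_j\le V\iff\int_0^{x_j}(q(z)-r_j)\,dz\le b_j.\tag{4}$$

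Let $\operatorname{conv}W$ denote the greatest convex function below $W$.

**Lemma 1** *(i) Every feasible allocation satisfies $\sum_j(h_j)_+\le S$.*

*(ii) Let some demands have amounts $0\le x_j\le D_j$ with $h_j(q_n)\ge0$, and suppose that $W=V-\sum_j(h_j)_+\ge0$. These demands can be served from $V$ in any order, each by a window of flow $x_j$ that meets its quality limit with equality. Whichever such windows are used, the remaining supply is $\operatorname{conv}W$, and its front is the largest zero of $W$.*

*Proof* By Eq. (1), $h_j(p)\le\sum_if_{ij}(p-q_i)\le\sum_if_{ij}(p-q_i)_+$. Taking positive parts and summing over $j$ gives (i).

For (ii), consider one demand first. By Eq. (4), the integral of $q-r_j$ over the first $x_j$ units is at most $b_j$. Over the last $x_j$ units it is $x_j(q_n-r_j)\ge b_j$. Sliding the window gives equality.

Let $E$ be the load function of such a window, and let $\alpha\le\beta$ be its extreme qualities. Then $E\ge(h_j)_+$, with equality outside $(\alpha,\beta)$. The remaining supply $V-E$ is convex, lies below $V-(h_j)_+$, agrees with it outside $(\alpha,\beta)$, and is affine on $[\alpha,\beta]$. It therefore equals $\operatorname{conv}(V-(h_j)_+)$.

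For convex functions $G$ and $H$, and any function $W'\ge0$, the inequalities $G+H\le W'$ and $G+H\le\operatorname{conv}W'$ are equivalent. With $G=0$, this shows that each later demand can still be served. With general $G$, it gives $\operatorname{conv}(\operatorname{conv}W'-H)=\operatorname{conv}(W'-H)$. The formula for the remaining supply follows by induction.

The front is a corner of $\operatorname{conv}W$, so $W$ equals $\operatorname{conv}W=0$ there. Beyond the front, $W\ge\operatorname{conv}W>0$. □

To *target* demand $j$ on $V$ is to serve it with the largest $x_j\le D_j$ satisfying Eq. (4). Then either $x_j=D_j$ or the window can be taken as $[0,x_j]$.

An amount is *settled at $p$* if $x_j=D_j$ or $h_j(p)\ge0$. A targeted amount is settled at the new front. An amount settled at $p\le q_n$ is also settled at every larger quality, and it satisfies $h_j(q_n)\ge0$.

**Lemma 2** *Let $U$ be the supply left by targeting $j$ on $V$. Targeting $j$ on $V^z$ leaves $U^{g(z)}$, where $g$ is continuous and strictly increasing and $g(0)=0$. The amount is continuous in $z$.*

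*Proof* Let $[z_0,z_1]$ be the window used on $V$, so that $z_0=0$ or $z_1-z_0=D_j$. For $z\le z_0$ the same window is used, and $g(z)=z$.

For $z\ge z_0$, define $e(z)$ by $\int_z^{e(z)}(q-r_j)=b_j$. The integrand is positive and nondecreasing. Hence $e$ is continuous and strictly increasing, $e(z_0)=z_1$, and $e(z)-z\le z_1-z_0\le D_j$. The targeted window is thus $[z,e(z)]$, and $g(z)=z_0+e(z)-z_1$. □

The next lemma joins the two possible orders of a pair of demands.

**Lemma 3** *Let $r_j>r_k$, and let $U$ be the supply left by targeting $k$ and then $j$ on $V$. There are $Z\ge0$ and amounts $(x_j,x_k)$, continuous in $z\in[0,Z]$, that can be served from $V$, leave $U^z$, and are settled at its front. The values $z=0$ and $z=Z$ give the targeting orders $(k,j)$ and $(j,k)$, respectively.*

*Proof* Let $X_j$ and $X_k$ be the amounts when each demand is targeted alone. Note that $(h_j)_++(h_k)_+=\max(0,h_j,h_k,h_j+h_k)$. The joint constraints are therefore $x_j\le X_j$, $x_k\le X_k$ and

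$$x_j\le\varphi(x_k)=\min_p\frac{V(p)+b_j+b_k-x_k(p-r_k)}{p-r_j},$$

where $p$ runs over the corners of $V$. If $X_j\le\varphi(X_k)$, both orders give $(X_j,X_k)$, and $Z=0$ works.

Otherwise the order $(j,k)$ gives $(X_j,\xi)$, where $\varphi(\xi)=X_j$ and $\xi<X_k$. The order $(k,j)$ gives $(\varphi(X_k),X_k)$. Let $x_k$ run from $\xi$ to $X_k$, with $x_j=\varphi(x_k)$. Every piece of $\varphi$ has slope less than $-1$, so $\sigma=x_j+x_k$ decreases strictly and continuously.

At a corner $p$ attaining the minimum, $h_j(p)+h_k(p)=V(p)$. Since $h_j\le V$ and $h_k\le V$, both are nonnegative at $p$ and beyond. Hence $W=V-(h_j)_+-(h_k)_+$ vanishes at $p$. To the right of $p$, it equals $V$ minus its supporting line of slope $\sigma$. It follows that $\operatorname{conv}W=V^\sigma$, whose front is at least $p$. Taking $z$ to be $\sigma$ minus its smallest value proves the lemma. □

In the second case of the proof, Eq. (3) shows that the amounts are determined from $\sigma$ by

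$$x_j+x_k=\sigma,\qquad r_jx_j+r_kx_k=\int_0^\sigma q(z)\,dz-b_j-b_k.\tag{5}$$

### Local prioritised costs

If flow of quality $p$ has price $v$, the *local prioritised cost* of demand $j$ is defined as

$$pc_j(p,v)=\frac{c_j-v}{p-r_j}.\tag{6}$$

A *chain* starts at $p_0=q_1$ with a price $v_0$ and has stages $s=1,\dots,T$. Stage $s$ consists of a number $\lambda_s$, a group $\Gamma_s$ of at most two unserved demands with amounts $0\le x_j\le D_j$, and a source quality $p_s\ge p_{s-1}$, called its pinch. Put

$$\ell_s(p)=v_{s-1}-\lambda_s(p-p_{s-1}),\qquad v_s=\ell_s(p_s),\qquad W_s=S-\sum_{j\in\Gamma_1\cup\dots\cup\Gamma_s}(h_j)_+ .$$

Each stage must satisfy three conditions.

- **(C1)** $pc_j(p_{s-1},v_{s-1})\le\lambda_s$ for every demand not served before stage $s$, with equality for $j\in\Gamma_s$. Also, $\lambda_s\le\lambda_{s-1}$ if $s>1$.
- **(C2)** $W_s\ge0$ and $W_s(p_s)=0$.
- **(C3)** The amounts of $\Gamma_s$ are settled at $p_s$.

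Call $(r_j,c_j)$ the *point* of demand $j$. Condition (C1) says that $\ell_s$ passes through the points of $\Gamma_s$ and lies on or above all other unserved points. When $\Gamma_s$ is nonempty, $\lambda_s\le\lambda_{s-1}$ is automatic, because its points lie on or below $\ell_{s-1}$. A stage with an empty group moves between two simultaneous pinches.

A chain is *complete* if all demands are served, $v_T=0$ and $\lambda_T\ge0$.

**Lemma 4** *The amounts of a complete chain are cost optimal.*

*Proof* They are feasible by Lemma 1(ii). Put $\lambda_{T+1}=0$, $\ell_{T+1}=0$ and $a_t=\lambda_t-\lambda_{t+1}\ge0$. Then $\ell_t(p)-\ell_{t+1}(p)=a_t(p_t-p)$, so for $j\in\Gamma_s$,

$$c_j=\ell_s(r_j)=\sum_{t\ge s}a_t(p_t-r_j).\tag{7}$$

Take any feasible allocation, with amounts $\hat x_j$ and functions $\hat h_j$, and put $\Delta_{jt}=(\hat h_j(p_t))_+-(h_j(p_t))_+$. Since $0\le W_T\le W_t$, (C2) gives $W_T(p_t)=0$. Lemma 1(i) then gives $\sum_j\Delta_{jt}\le0$.

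Let $j\in\Gamma_s$. For $t<s$, the equalities $W_t(p_t)=W_T(p_t)=0$ force $(h_j(p_t))_+=0$, so $\Delta_{jt}\ge0$. For $t\ge s$,

$$\Delta_{jt}\ge\hat h_j(p_t)-h_j(p_t)=(\hat x_j-x_j)(p_t-r_j).$$

This is immediate if $h_j(p_t)\ge0$. Otherwise (C3) gives $x_j=D_j\ge\hat x_j$, and the inequality holds because the positive part is 1-Lipschitz. With Eq. (7),

$$\sum_jc_j(\hat x_j-x_j)\le\sum_ta_t\sum_j\Delta_{jt}\le0 .$$

By Eq. (2), the other allocation costs at least as much. □

### The tree of chains

A complete chain is sought by raising $v_0$ and following all the resulting changes. Number the demands so that $r_1\ge\dots\ge r_m$, and replace $c_j$ by

$$c_j+\varepsilon r_j^2+\varepsilon^2j.\tag{8}$$

For all small $\varepsilon>0$, the costs are positive, the points are distinct, and no three points lie on a nonvertical line. Indeed, for three distinct values of $r$, the collinearity determinant has a nonzero Vandermonde determinant as its coefficient of $\varepsilon$. These costs are used until $\varepsilon$ is sent to zero.

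Let $J$ be the set of unserved demands and $V$ the remaining supply. Two kinds of state alternate, each with a *default move*.

- From a *pinch state* $(J,V,p,v)$, target the demand with the largest $pc_j(p,v)$, preferring the larger $r_j$ in a tie. Record the line $\ell$ through its point and $(p,v)$. This gives a line state.
- From a *line state* $(J,V,\ell)$, let $p$ be the front of $V$ and $v=\ell(p)$. This gives a pinch state.

A *node* is a closed interval of states, possibly a single state, running from a *bottom* to a *top*. There are two types.

- In a *price node*, only the price varies. Either $v$ increases, or $\ell$ turns about the point of the last served demand with $\lambda$ decreasing.
- In a *flow node*, only the supply varies. It is $V^z$, with $z$ decreasing from some $Z$ to $0$.

The root is the price node with all demands unserved, $V=S$, $p=q_1$ and $0\le v\le\max_jc_j$. Nodes with $J$ empty are leaves. Every other node has ordered children, defined as follows.

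*Case (1): a price node of line states.* The only child is its image under the default move. By (A), $v$ increases along this child.

*Case (2): a flow node of pinch states.* The only child is its image under the default move. It is a flow node by Lemma 2.

*Case (3): a price node of pinch states.* As $v$ increases, $\lambda=\max_{j\in J}pc_j(p,v)$ decreases strictly and continuously. The corresponding line rolls along the upper convex hull of the unserved points towards smaller $r$. Let $j_1,\dots,j_t$ be the consecutive hull vertices from the default choice at the bottom to the default choice at the top. The children are

$$j_1,\ \{j_1,j_2\},\ j_2,\ \dots,\ \{j_{t-1},j_t\},\ j_t .$$

Child $j_i$ is the price node obtained by targeting $j_i$, with those of the rolling lines that pass through its point. Child $\{j_i,j_{i+1}\}$ is the flow node with the line through both points and the supplies of Lemma 3. Its bottom is the order $(j_i,j_{i+1})$ and its top is the reverse order.

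*Case (4): a flow node of line states.* Let $y_1>\dots>y_t$ be the fronts met from bottom to top. The children are

$$y_1,\ \{y_1,y_2\},\ y_2,\ \dots,\ \{y_{t-1},y_t\},\ y_t .$$

Child $y_i$ is the flow node with pinch $y_i$ and price $\ell(y_i)$. Its range of $z$ is the closure of the range on which the front is $y_i$. Child $\{y_i,y_{i+1}\}$ is a price node with pinch $y_i$ and with $z$ fixed at the common end of the two ranges. Its price runs from $\ell(y_i)$ to $\ell^+(y_i)$, where $\ell^+$ is the line that the default move selects at $(y_{i+1},\ell(y_{i+1}))$. The unserved points lie on or below $\ell$, so $\lambda^+\le\lambda$ and $\ell^+(y_i)\ge\ell(y_i)$.

Two dummy nodes are inserted on the edge leading to each pair child in Case (3). All leaves then have depth $2m-1$.

**Lemma 5** *(i) Every pinch state of the tree is the end of a chain. So is the default image of every line state, by a chain whose last line is the line of that state.*

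*(ii) The top of each leaf is the bottom of the next leaf.*

*(iii) The nodes have integer labels of absolute value $O(nm^3)$ that increase strictly from left to right at each depth. The labels are maintained in constant time on passing to a child.*

*Proof* Part (i) is proved by induction on depth, together with the following claim. Within a flow node, the chains differ only in their amounts and, for line states, in the last pinch, and the amounts are continuous in $z$. The root uses chains without stages, and Case (1) needs no argument.

In Cases (2) and (3), append a stage with the stated line and amounts, and with the new front as its pinch. (C1) holds by the choice of line. (C2) holds by Lemma 1. The old pinch remains a zero of $W$, so the new front is at least the old pinch. (C3) holds for targeted amounts and, by Lemma 3, for pairs. Continuity follows from Lemmas 2 and 3.

In Case (4), conditions (C2) and (C3) for a fixed pinch are closed conditions on the amounts. They therefore persist on the closure of each range. At the common end of two ranges, take the chain ending at $y_{i+1}$. Append a stage with an empty group, pinch $y_i$, and any slope parameter in $[\lambda^+,\lambda]$. This reaches every state of child $\{y_i,y_{i+1}\}$ and proves (i).

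Next, give each node a code.

- At odd depth, the code is twice the sum of the numbers of the served demands. For the first dummy above a pair $\{j,k\}$, the numbers $j$ and $k$ are counted once instead of twice.
- At even depth, the code is $-2i$ if the pinch is $q_i$. It is $-2i+1$ instead for a price child in Case (4), and it is $0$ for a dummy.

The label of a node is the sum of the codes on its path from the root, with codes at odd depth multiplied by $2n+1$.

By construction, descending through first children follows the default moves from the bottom of a node. Descending through last children follows the default moves from its top. The codes met in such a descent depend only on the states.

Take two consecutive nodes at the same depth. Their paths separate into consecutive siblings. Below these, the left path takes last children and the right path takes first children. There are four possibilities for the siblings.

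1. They are $y_i$ and $\{y_i,y_{i+1}\}$. The top of the first equals the bottom of the second.
2. They are $\{y_i,y_{i+1}\}$ and $y_{i+1}$. The top of the first and the bottom of the second have the same $J$ and $V$, and both points $(p,v)$ lie on $\ell^+$. The next default move gives the same state.
3. They are $j$ and $\{j,k\}$. At the top of child $j$, the only unserved point on the line is that of $k$, and the others lie below it. Two default moves therefore reach the bottom of the pair node.
4. They are $\{j,k\}$ and $k$. In the same way, two default moves from the bottom of child $k$ reach the top of the pair node.

The two sequences of states always merge by the leaf level, which proves (ii).

In the first two possibilities, the code increases where the paths separate, and all later codes agree. In the last two, a code at odd depth increases by $k-j\ge1$, the next code changes by at most $2n$, and all later codes agree. The label thus increases in every case, which proves (iii). □

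**Theorem 1** *Every normal problem satisfying (A), with $d_j>r_j$ for all $j$, has a complete chain, and every complete chain attains the minimum cost. Thus an optimum is obtained by repeatedly serving a demand, or a tied pair of demands, of greatest local prioritised cost.*

*Proof* By Lemma 4, only existence remains. Use the costs (8), and define the *outcome* of a leaf state as the value of $\ell$ at the front.

A default move from a price $v\le0$ has $\lambda>0$, so the next price is again at most $0$. A default move from $v\ge\max_jc_j$ has $\lambda\le0$, so the next price is at least $v$. Hence the bottom of the first leaf has outcome at most $0$, and the top of the last leaf has positive outcome.

Along a price leaf, the outcome increases continuously. Along a flow leaf with $\lambda>0$, it is nondecreasing, because the front does not increase. If $\lambda\le0$, the outcome is positive, because $\ell$ passes through a point $(r_j,c_j)$ with $r_j<q_1$ and $c_j>0$.

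By Lemma 5(ii), the leaves whose bottom has outcome at most $0$ therefore form a nonempty initial segment. Call the last of them the *critical leaf*. Its top has positive outcome.

If the critical leaf is a price node, it contains a state with outcome $0$. That state has $\lambda>0$, and Lemma 5(i) gives a complete chain.

If it is a flow node, two consecutive fronts satisfy $\ell(y_i)\le0<\ell(y_{i+1})$. As in Case (4), there is a chain ending at $y_{i+1}$ at the common end of their ranges. Append a stage with an empty group, pinch $y_i$ and slope parameter $\ell(y_{i+1})/(y_i-y_{i+1})\in(0,\lambda]$. This completes the chain.

Finally, let $\varepsilon\to0$. The chains have at most $2m$ stages, so their groups and pinches are constant along a subsequence. The amounts and $v_0$ are bounded, and $0\le\lambda_s\le\lambda_1\le\max_jc_j/(q_1-r_j)$. All defining conditions are closed, so a limit point is a complete chain for the original costs. □

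**Corollary 1** *If the pinches $p_1,\dots,p_T$ of a complete chain coincide, its demands are served in nonincreasing order of $c_j/(p_T-r_j)$.*

*Proof* In this case $v_1=\dots=v_T=0$, so $\lambda_s=c_j/(p_T-r_j)$ for $j\in\Gamma_s$. □

The ranking of Chandrayan and Bandyopadhyay (2014) is thus recovered for a single pinch.

### Searching the tree

Descending one level at a time, and testing each choice by a walk to a leaf, may take a quadratic number of steps. The labels allow many levels to be decided with few such walks.

**Lemma 6** *Let an ordered tree have all leaves at one depth, at most $2N$, and $O(N)$ children per node. Let its nodes have integer labels of absolute value $N^{O(1)}$, strictly increasing at each depth. Suppose that the number of children of a node, and any specified child with its label, can be generated in time $\tau$. Let a test costing at most $\tau$ hold exactly on a nonempty initial segment of the leaves. Then the last leaf passing the test can be found in time $\tau N\cdot2^{O(\sqrt{\log N\log\log N})}$.*

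*Proof* Fix an integer $B\ge2$. Let $t_\kappa$ bound the time for the same task in any subtree truncated to height at most $B^\kappa$. Let $L=O(\log N)$, $L\ge2$, bound the number of steps in a bisection. Bisection over the children gives $t_0=O(L\tau)$.

For $\kappa\ge1$, cut the levels into at most $B$ blocks of height at most $B^{\kappa-1}$. Call a node *good* if its first descendant at the last level passes the test. This is checked in time $O(B^\kappa\tau)$. At each level, the good nodes form an initial segment, and the last one is the ancestor of the required leaf.

Suppose that this ancestor is known at the start of a block, and consider its descendants at the end of the block. For an integer $\theta$ not below their first label, let $\mu(\theta)$ be the last of them with label at most $\theta$. It is found by a recursive call with the test "label $\le\theta$". As $\theta$ grows, $\mu(\theta)$ moves to the right and visits every one of these descendants. Bisection on $\theta$ therefore finds the last good one with $L$ recursive calls and checks. Hence

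$$t_\kappa\le BL\bigl(t_{\kappa-1}+O(B^\kappa\tau)\bigr),$$

which gives $t_\kappa=O(\tau B^{\kappa+1}L^{\kappa+1})$.

Choose $\kappa=\lceil\sqrt{\log N/\log\log N}\rceil$ and $B=\lceil(2N)^{1/\kappa}\rceil$. Then $2N\le B^\kappa\le2^{\kappa+1}N$, and each of $2^\kappa$, $B$ and $L^{\kappa+1}$ is $2^{O(\sqrt{\log N\log\log N})}$. □

**Theorem 2** *For every feasible problem satisfying (A), a cost optimal allocation with $O(N)$ nonzero flows can be computed deterministically in*

$$N\cdot2^{O(\sqrt{\log N\log\log N})}=N^{1+o(1)}$$

*arithmetic operations, comparisons and memory accesses. The bound is independent of the numerical data and of the number of zones.*

*Proof* Sorting and normalisation take $O(N\log N)$ operations. It is first shown that Lemma 6 applies with $\tau=(\log N)^{O(1)}$.

Store a supply in a balanced search tree with subtree counts and subtree sums of flow and load. Values and integrals of $q$ are then found by search, and windows are removed by splitting and joining. The load of a window of given flow is monotone and piecewise linear in its position. Two bisections, one for the source containing each end, therefore locate the window.

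Store the upper hull of the unserved points as in Overmars and van Leeuwen (1981). This structure supports deletions, tangent queries and, with subtree counts, access to vertices by position in polylogarithmic time. In both structures, modified paths are copied rather than overwritten, so that earlier versions remain available (Driscoll et al. 1989).

A node consists of pointers to these structures and a constant number of end values. Any child in Cases (1)–(4) is generated by a constant number of the operations just listed. For a pair, both orders are targeted, and $Z$ is the difference of the total flows used.

The parameter $\varepsilon$ is kept symbolic. All prices and slopes are linear in the costs, with coefficients independent of $\varepsilon$. They are thus polynomials of degree at most two in $\varepsilon$ and are compared lexicographically. The flows do not involve $\varepsilon$. Lemma 6, with the test "the bottom has outcome at most $0$", now finds the critical leaf within the stated bound.

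The proof of Theorem 1 fixes the supply at that leaf. Walk back to the root to recover the position $z$ in every flow node on the path. In Case (4) the position is read from the child, and in Case (2) the function $g$ is inverted by bisection. The amounts of each pair then follow from Eq. (5), or from targeting if $Z=0$.

A forward pass serves the pairs with these amounts and targets the single demands. Each window exhausts all but at most two of the sources that it touches, so there are $O(N)$ nonzero flows. The allocation is optimal for all small $\varepsilon>0$, and hence for $\varepsilon=0$. It meets every quality limit with equality, so the normalisation can be undone. □

### Targeting algorithm

The procedure is summarised below.

> Step 1: Remove the demands with $d_j=r_j$, sort the data, and make the problem normal.
>
> Step 2: Perturb the costs symbolically by Eq. (8), and form the root node.
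>
> Step 3: Find the critical leaf by the search of Lemma 6, generating nodes only when they are needed.
>
> Step 4: Walk back to the root to determine the amounts of the tied pairs.
>
> Step 5: Serve the demands by windows in the order found, meet the rest of each demand from its resource, and undo the normalisation.

## Illustrative examples

### Example 1: unbounded loss from ranking at the last pinch

Let $M\ge6$. Three sources have qualities $M+1$, $M+3$ and $3M$, and flows $2$, $8$ and $20$. Each zone has one demand (Table 1). The problem is normal and satisfies (A).

**Table 1** Zone data for example 1

| Zone | Flow | Quality limit | Resource quality | Unit cost |
|---|---|---|---|---|
| 1 | 4 | $M+2$ | $M$ | $1$ |
| 2 | 4 | $M+2$ | $1$ | $2$ |
| 3 | 8 | $M+3$ | $0$ | $1/M$ |

Whichever of zones 1 and 2 is targeted first takes two units from each of the first two sources and needs no resource. In the sequence 1, 2, 3, zone 2 buys $4/(M+2)$ units and zone 3 buys at most $8$. The cost is below $16/M$. In the sequence 2, 1, 3, zone 1 buys $4/3$ units, so the cost is at least $4/3$.

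In both sequences, zone 3 exhausts the second source and the last pinch is $3M$. The prioritised costs at that pinch are $1/(2M)$, $2/(3M-1)$ and $1/(3M^2)$, which rank the zones as 2, 1, 3. The algorithm of Chandrayan and Bandyopadhyay (2014) therefore starts from 1, 2, 3, moves to 2, 1, 3, and stops. Its cost exceeds the minimum by a factor greater than $M/12$. Their Theorem 1 thus fails even for a sequence that is consistent with its own last pinch.

The sequence 1, 2, 3 forms a complete chain, with $p_1=p_2=M+3$ and $p_3=3M$. The price at the first pinch is $v=(2M-3)/(3M^2)<1/9$, and

$$\lambda_1=\frac{1-v}{3}>\lambda_2=\frac{2-v}{M+2}>\lambda_3=\frac1{3M^2}.$$

It is optimal by Theorem 1.

### Example 2: water network with two simultaneous pinches

This is the third example of Chandrayan and Bandyopadhyay (2014), on which their iteration cycles. The sources supply 37, 147 and 300 t/h at 45, 100 and 200 ppm. The demands are 160 t/h at 70 ppm and 145 t/h at 50 ppm. Their resources have qualities 30 and 10 ppm and costs 1 and 1.2 \$/t. Raising the last source to 306 t/h makes the problem normal. This is harmless, since the optimum found does not use that source.

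A complete chain starts with $v_0=0.85$. Both local prioritised costs then equal $\lambda_1=0.01$, and the first stage serves the pair. Eq. (5) with $\sigma=184$ gives the amounts 116.25 and 67.75 t/h. The function $W_1$ vanishes at both 100 and 200 ppm.

Take $p_1=100$, so that $v_1=0.3$. A second stage with an empty group, $\lambda_2=0.003$ and $p_2=200$ gives $v_2=0$. The resource flows are 43.75 and 77.25 t/h, at a cost of 136.45 \$/h. This agrees with the value obtained there by a separate perturbation.

## Conclusion

When every resource is strictly purer than every internal source, cost optimal segregated targeting follows an exact sequencing rule. Each pinch has a price, and demands are ranked by prioritised costs relative to that price. Ranking at the last pinch alone can lose an unbounded factor. The targeting sequences form a labelled tree, and a recursive search of this tree gives an optimal network in an almost linear number of arithmetic operations.

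Resources that violate (A), dedicated sources and several resources in one zone are not covered. It also remains open whether $N(\log N)^{O(1)}$ operations suffice.
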